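# A Telescoping Proof for Thinning and Harvesting in Stochastic Forest Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmes and Stockbridge expressed the values of the Wicksell and Faustmann thinning-and-harvesting problems as maxima of explicit ratios, attained by threshold policies. This note treats both problems with one short argument. Clearing the denominator of the ratio separates its variables and gives two pointwise inequalities, whose expectations telescope. Under the original hypotheses, this proves optimality among the policies that never intervene below the starting levels. Optimality among all policies is false under those hypotheses alone, as an explicit example shows. It holds when the two inequalities extend below the starting levels. That condition is also necessary unless the threshold policy intervenes instantly, and a variant of it is necessary and sufficient in every case.

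**Keywords.** stochastic forest models, Wicksell, Faustmann, thinning, threshold policy, supermartingale.

## 1 Introduction

Suppose that between interventions the size $X$ of a forest stand evolves by

$$dX(t)=\mu(X(t),Y(t))\,dt+\sigma(X(t),Y(t))\,dW(t),\qquad X(0)=x_{new}>0, \tag{1.1}$$

where $Y=1$ while the stand is dense and $Y=2$ once it has been thinned. In cycle $k$ the manager thins at time $\theta_k$, when the size is $U_k$, and harvests at time $\eta_k$, when the size is $H_k$. With discount rate $\alpha>0$ and profit functions $g_1,g_2$, the cycle earns

$$P_k=e^{-\alpha\theta_k}g_1(U_k)+e^{-\alpha\eta_k}g_2(H_k). \tag{1.2}$$

The Wicksell problem is to maximize $E[P_1]$, and the Faustmann problem is to maximize $E[\sum_{k\ge1}P_k]$. We label them $r=0$ and $r=1$, respectively.

Helmes and Stockbridge [11, Theorems 2.3, 2.6 and 3.1] state that in each problem the value is the maximum of an explicit ratio, and that a pair of thresholds is optimal. Their proof restricts the stopping times, passes through two linear programs over measures, and then removes the restriction. A strong Markov argument and the summation of Laplace transforms carry the result over to the Faustmann problem. The proof below replaces these steps by Itô's formula and the two displayed lines (2.6).

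The statement itself needs a correction. Example 3.2 satisfies every hypothesis of [11] and violates both value formulas, so the theorems cannot be proved as printed. Theorem 2.4 proves them under one further condition, and Theorem 3.1 shows that the same argument covers every case in which the formulas are true.

The harvest-only rotation problem was studied by Willassen [14], Sødal [13] and Alvarez [1]. Bounding a reward by a multiple of a harmonic function is the method of Beibel and Lerche [4], developed by Christensen and Irle [7] and Matomäki [12]. Majorants are used for impulse control by Egami [10] and Christensen [6], and for switching by Bayraktar and Egami [3]. Clearing the denominator of a maximal ratio is Dinkelbach's device [9].

The shortest route these works suggest is to solve two nested stopping problems by the Beibel–Lerche method, and then to justify and solve a dynamic programming equation for the Faustmann value. Our simplification is that a single two-variable maximum supplies both majorants at once. No value function enters the proof, so dynamic programming, fixed points and smooth fit are not needed.

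Section 2 contains the proof. Section 3 establishes the converse and gives examples. Appendix A checks that the Faustmann objective is well defined.

### 1.1 Detailed Formulation

The coefficients are continuous, $\sigma$ does not vanish on $(0,\infty)$, and solutions in each regime are unique in law. The boundary $\infty$ is natural. The boundary $0$ is natural, entrance-not-exit, or exit-not-entrance, and in the last case it is absorbing. The process $W$ is a Brownian motion for a filtration $\{\mathcal F_t\}$, which may be larger than that of $X$.

A *policy* consists of $\{\mathcal F_t\}$-stopping times $0=\eta_0\le\theta_1\le\eta_1\le\theta_2\le\cdots$, with only one cycle when $r=0$. Infinite times are allowed, and any term containing $e^{-\alpha\infty}$ is zero. Thinning resets the size to a random level that is independent of $\theta_k$ and has law $\pi$ on $[x_{min},x_{max}]\subset(0,\infty)$. Harvesting resets it to $x_{new}$.

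We call $[\eta_{k-1},\theta_k]$ a *phase of type 1* and $[\theta_k,\eta_k]$ a *phase of type 2*. Their initial laws are $\pi_1=\delta_{x_{new}}$ and $\pi_2=\pi$. Within a phase, $X$ denotes the continuous path that runs from just after one intervention to just before the next. Write $\langle f,\pi\rangle=\int f\,d\pi$.

Let $A_yf=\mu(\cdot,y)f'+\frac12\sigma^2(\cdot,y)f''$. We use the following classical fact [5, II.1.10]. The equation $A_yf=\alpha f$ has a positive, strictly increasing solution $\psi_y\in C^2(0,\infty)$ with $\psi_y(\infty)=\infty$, and with $\psi_y(0+)=0$ when $0$ is an exit boundary. The assumptions of [11] on the profits are these.

**Condition 1.1**

(a) *$g_1$ and $g_2$ are continuous and non-decreasing on $[0,\infty)$;*

(b) *$g_1(x_{new})<0$ and $g_2(x_{max})\le0$;*

(c) *some $\bar x$ has $g_2(\bar x)>0$ and $g_1(\bar x)+\psi_2(x_{min})g_2(\bar x)/\psi_2(\bar x)>0$;*

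(d) *$g_y(x)/\psi_y(x)\to0$ as $x\to\infty$, for $y=1,2$.*

For every policy, $E[\sum_kP_k]$ exists in $[-\infty,\infty)$ and equals $\sum_kE[P_k]$. This is taken for granted in [11] and is proved in Appendix A.

## 2 Wicksell and Faustmann Problems

The ratios in [11, (2.7) and (3.1)] are the cases $r=0$ and $r=1$ of

$$R(u,v)=\frac{g_1(u)\psi_2(v)+\langle\psi_2,\pi\rangle g_2(v)}{\psi_1(u)\psi_2(v)-r\,\psi_1(x_{new})\langle\psi_2,\pi\rangle}\cdot\psi_1(x_{new}),\qquad (u,v)\in F=[x_{new},\infty)\times[x_{max},\infty).$$

Rescaling $\psi_1$ or $\psi_2$ does not change $R$, so we normalize $\psi_1(x_{new})=\langle\psi_2,\pi\rangle=1$. Then $\psi_1(u)\ge1$ and $\psi_2(v)\ge1$ on $F$, and

$$R(u,v)=\frac{g_1(u)+g_2(v)/\psi_2(v)}{\psi_1(u)-r/\psi_2(v)}. \tag{2.1}$$

The denominator can vanish only at $(x_{new},x_{max})$. The numerator is negative there by Condition 1.1(b), and in that event we set $R=-\infty$.

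### 2.1 Nonlinear Optimization

**Lemma 2.1** *Assume Condition 1.1. Then $R$ attains a maximum $a>0$ on $F$. There is a number $b>0$ such that*

$$g_1(u)+b\le a\,\psi_1(u),\qquad g_2(v)+ra\le b\,\psi_2(v) \tag{2.2}$$

*for all $(u,v)\in F$, with equality in both at every maximizer $(u^*,v^*)$.*

*Proof.* By Condition 1.1(d), $R$ extends to a continuous map from the compact set $[x_{new},\infty]\times[x_{max},\infty]$ to $[-\infty,\infty)$, with $R(\infty,v)=0$ and $R(u,\infty)=g_1(u)/\psi_1(u)$. Let its maximum $a$ be attained at $(u^*,v^*)$.

Condition 1.1(a)–(c) and $\psi_2(x_{min})\le1$ give $\bar x>x_{max}$ and $R(\bar x\vee x_{new},\bar x)>0$. Hence $a>0$ and $u^*<\infty$. If $v^*=\infty$, replacing $v^*$ by $\bar x$ would increase the positive numerator of (2.1) without increasing the denominator. Hence $v^*<\infty$.

Clearing the denominator turns $R(u,v)\le a$ into

$$\frac{g_2(v)+ra}{\psi_2(v)}\ \le\ a\,\psi_1(u)-g_1(u),\qquad (u,v)\in F, \tag{2.3}$$

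with equality at each maximizer. The left side depends only on $v$ and the right side only on $u$. So the maximum of the left side equals the minimum of the right side. Call this number $b$. Then (2.2) holds, and taking $v=\bar x$ shows that $b>0$. $\square$

### 2.2 Optimality of the Threshold Policy

The only probabilistic input is the following standard estimate.

**Lemma 2.2** *Let $f\in C^2(0,\infty)$ satisfy $f\ge0$ and $A_yf\le\alpha f$, and put $f(0)=\liminf_{x\downarrow0}f(x)$. If a phase of type $y$ starts at time $S$ and ends at time $T$ with size $Z$, then*

$$E[e^{-\alpha T}f(Z)]\le\langle f,\pi_y\rangle\,E[e^{-\alpha S}]. \tag{2.4}$$

*Equality holds if $f=\psi_y$ and $X$ stays below a constant during the phase.*

*Proof.* Let $T_n=T\wedge\inf\{t\ge S:X(t)\notin(1/n,n)\}$, with $n$ large. In Itô's formula for $e^{-\alpha t}f(X(t))$ on $[S,T_n]$, the stochastic integrand is $O(e^{-\alpha t})$, so the stochastic integral has mean zero. Since $X(S)$ is independent of $S$,

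$$E[e^{-\alpha T_n}f(X(T_n))]\le E[e^{-\alpha S}f(X(S))]=\langle f,\pi_y\rangle\,E[e^{-\alpha S}],$$

with equality for $f=\psi_y$. On $\{T<\infty\}$, either $T_n=T$ eventually, or the path is absorbed at $0$ and $X(T_n)=1/n$ eventually. Fatou's lemma therefore gives (2.4).

For the equality, use bounded convergence instead. Absorbed paths contribute zero in the limit because $\psi_y(0+)=0$, and on the other paths with $T=\infty$ we have $T_n\to\infty$. $\square$

Fix a maximizer $(u^*,v^*)$. The *threshold policy* ends each phase of type 1 when $X$ first equals $u^*$, and each phase of type 2 when $X$ first equals $v^*$. The hypothesis missing from [11] is the following.

**Condition 2.3** *The inequalities (2.2) also hold for $0<u<x_{new}$ and $0<v<x_{max}$.*

They then hold at $0$ by continuity. When $r=0$ the second inequality is automatic, since $g_2\le0$ on $[0,x_{max}]$.

**Theorem 2.4** *Assume Condition 1.1, and let $r\in\{0,1\}$.*

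(a) *The threshold policy has expected payoff $a=\max_FR$.*

(b) *It is optimal among the policies that thin only at sizes $\ge x_{new}$ and harvest only at sizes $\ge x_{max}$.*

(c) *If Condition 2.3 holds, it is optimal among all policies. The Wicksell value ($r=0$) and the Faustmann value ($r=1$) are then given by*

$$V=\max_{(u,v)\in F}R(u,v). \tag{2.5}$$

*Proof.* Take a policy as in (b), or any policy in case (c). Put $s_k=E[e^{-\alpha\theta_k}]$ and $t_k=E[e^{-\alpha\eta_k}]$, so that $t_0=1$. Applying (2.2) and then (2.4),

$$\begin{aligned}
E[e^{-\alpha\theta_k}g_1(U_k)]&\le a\,E[e^{-\alpha\theta_k}\psi_1(U_k)]-b\,s_k\ \le\ a\,t_{k-1}-b\,s_k,\\
E[e^{-\alpha\eta_k}g_2(H_k)]&\le b\,E[e^{-\alpha\eta_k}\psi_2(H_k)]-ra\,t_k\ \le\ b\,s_k-ra\,t_k.
\end{aligned} \tag{2.6}$$

Adding the two lines gives $E[P_k]\le a(t_{k-1}-r\,t_k)$. For $r=0$ this says $E[P_1]\le a$. For $r=1$ it telescopes to $\sum_{k\le n}E[P_k]\le a(1-t_n)\le a$.

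Under the threshold policy, $U_k=u^*$, $H_k=v^*$, and $X$ never exceeds $u^*\vee v^*$. So every inequality in (2.6) is an equality, which settles $r=0$. For $r=1$, Lemma 2.2 also gives $\psi_1(u^*)s_k=t_{k-1}$ and $\psi_2(v^*)t_k=s_k$. The denominator of $R$ is positive at a maximizer, so $t_n=(\psi_1(u^*)\psi_2(v^*))^{-n}\to0$, and the payoff is $a$. $\square$

**Remark 2.5** Theorem 2.3 of [11] makes two further claims for $r=0$, and both follow at once under Condition 2.3. The first is optimality among policies that keep $X$ bounded, a class which contains the threshold policy. The second is that $a$ bounds $\int g_1\,d\nu_1+\int g_2\,d\nu_2$ over measures on $[0,\infty)$ satisfying

$$\int\psi_1\,d\nu_1=1,\qquad\int\psi_2\,d\nu_2=\int1\,d\nu_1 .$$

This is obtained by integrating (2.2).

Conversely, for any $z>0$ the measures $\nu_1=\delta_z/\psi_1(z)$ and $\nu_2=\delta_{v^*}/(\psi_1(z)\psi_2(v^*))$ are feasible and have value $(g_1(z)+b)/\psi_1(z)$. Thus Condition 2.3 is *equivalent* to the full statement of that theorem. The gap in [11] lies here: the supremum is taken over $F$, although the measures may charge smaller sizes.

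## 3 Necessity of the Additional Condition

This section is not needed for Theorem 2.4. It shows that the argument loses no case in which (2.5) is true.

### 3.1 An Exact Criterion

Say that the threshold policy *intervenes instantly* if $u^*=x_{new}$ or $\pi=\delta_{v^*}$.

**Theorem 3.1** *Assume Condition 1.1, and let $r\in\{0,1\}$. The threshold policy is optimal among all policies, or equivalently (2.5) holds, if and only if there are nonnegative solutions $f_y$ of $A_yf=\alpha f$ on $(0,\infty)$ with*

$$f_1(x_{new})=a,\qquad\langle f_2,\pi\rangle=b,\qquad g_1+b\le f_1,\qquad g_2+ra\le f_2 .$$

*Unless the threshold policy intervenes instantly, this is equivalent to Condition 2.3.*

*Proof.* For sufficiency, read (2.6) with $f_1,f_2$ in place of $a\psi_1,b\psi_2$.

For necessity, put $(c_1,c_2)=(a,b)$, $(z_1,z_2)=(u^*,v^*)$ and

$$\Delta_1=g_1+b-a\psi_1,\qquad\Delta_2=g_2+ra-b\psi_2 .$$

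By Lemma 2.1, $\Delta_y(z_y)=0$ and $\Delta_y\le0$ on $[z_y,\infty)$.

Fix $y$. Alter the threshold policy only by ending its first phase of type $y$ at another stopping time $T$, before which $X$ stays below a constant. Let $Z$ be the size at that time. Only one of the equalities in (2.6) is affected, and $t_n$ still tends to $0$ when $r=1$. So the new payoff is

$$a+E[e^{-\alpha T}\Delta_y(Z)]. \tag{3.1}$$

If the threshold policy is optimal, this expectation is at most $0$. Note that the altered phase starts at a finite time with positive probability.

*Case 1: $\pi_y\ne\delta_{z_y}$.* The phase starts below $z_y$ with positive probability. Given $0<z<z_y$, let $T$ be its first visit to $\{z,z_y\}$. Since the diffusion is regular, it visits $z$ first with positive probability, and therefore $\Delta_y(z)\le0$. Thus $f_y=c_y\psi_y$ has the required properties. If this case applies to both values of $y$, we obtain Condition 2.3.

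*Case 2: $\pi_y=\delta_{z_y}$.* Let $\chi$ solve $A_y\chi=\alpha\chi$ with $\chi(z_y)=0$ and $\chi'(z_y)=1$. The Wronskian of $\chi$ and $\psi_y$ never vanishes, so $\chi/\psi_y$ is strictly increasing and $\chi(x)$ has the sign of $x-z_y$.

For $0<l<z_y<m$, let $T$ be the exit time from $(l,m)$. Let $p,q>0$ be the expectations of $e^{-\alpha T}$ on $\{Z=l\}$ and $\{Z=m\}$. Optimality and Itô's formula give, respectively,

$$p\,\Delta_y(l)+q\,\Delta_y(m)\le0,\qquad p\,\chi(l)+q\,\chi(m)=0 .$$

Hence $\Delta_y(m)/\chi(m)\le\Delta_y(l)/\chi(l)$. The number $\kappa=\sup_{m>z_y}\Delta_y(m)/\chi(m)\le0$ therefore satisfies $\Delta_y\le\kappa\chi$ on $(0,\infty)$.

So $f_y=c_y\psi_y+\kappa\chi$ dominates the shifted profit $\Delta_y+c_y\psi_y$, and both equal $c_y$ at $z_y$. To the left of $z_y$, $f_y\ge0$ because $\kappa\chi\ge0$. To the right, $f_y\ge c_y>0$ because the shifted profit is non-decreasing. $\square$

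Case 2 is the supporting-harmonic-function argument of optimal stopping [7, 8]. For a single stopping problem, the counterpart of Condition 2.3 appears among the necessary conditions of Arkin and Slastnikov [2].

### 3.2 Examples

**Example 3.2** *(Condition 1.1 is not enough.)* Take $\alpha=1$, $\mu(x,y)=x$, $\sigma(x,y)=\sqrt2\,x$, $x_{new}=1$ and $\pi=\delta_1$. Both boundaries are natural, $A_yf=f$ has the solutions $x$ and $1/x$, and $\psi_y(x)=x$. Let

$$w(x)=\min\{(x-1)^+,1\},\qquad g_1=2w-1,\qquad g_2=4w .$$

Condition 1.1 holds with $\bar x=2$. The inequalities (2.2) hold on $[1,\infty)$, with equality at $2$, for $(a,b)=(3/2,2)$ when $r=0$ and for $(a,b)=(2,3)$ when $r=1$. So $\max_FR$ is $3/2$ and $2$, respectively, attained at $(2,2)$.

Now perform the first thinning when $X$ leaves $(1/2,2)$. Itô's formula for $x$ and $1/x$ gives $p/2+2q=2p+q/2=1$, so $p=q=2/5$. By (3.1) the payoff is

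$$a+\tfrac25\left(b-1-\tfrac a2\right).$$

This equals $8/5>3/2$ in the Wicksell problem and $12/5>2$ in the Faustmann problem. The manager gains by also thinning a stand that has declined, in order to restart it at a better level.

**Example 3.3** *(The mean-reverting model of [11].)* Accepting the maxima computed in Tables 1 and 2 of [11], Condition 2.3 holds in every row.

There $g_1$ is affine, and $\psi_1$ is a power series with positive coefficients. Thus $a\psi_1-g_1-b$ is convex. It has the local minimum $0$ at $u^*>x_{new}$, so it is nonnegative everywhere. This settles the Wicksell problem.

For the Faustmann problem, comparing the Kummer series for $\psi_2$ with the binomial series term by term gives $\psi_2(x)/\psi_2(0)\le(1-x/120)^{-3.6}$ for $x<120$. Since $g_2(60)>58$, (2.2) at $v=60$ yields $b\psi_2(0)>58/2^{3.6}>4.7$. In the tables $x_{max}\le25$ and $a\le6.25$, while $g_2(25)<-1.8$. Hence $g_2+a<4.5<b\psi_2$ on $[0,x_{max}]$.

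## 4 Concluding Remarks

When the threshold policy is optimal, $a$ is the value of a newly planted stand and $b$ is the value of a newly thinned one. The proof never needs this interpretation. Both numbers are read off from (2.3), and the two problems differ only in whether a harvest returns the amount $a$ to the manager. When the criterion of Theorem 3.1 fails, $\max_FR$ is strictly below the value, and we make no claim about the form of an optimal policy.

## Appendix A Existence of the Faustmann Payoff

**Proposition A.1** *Under Condition 1.1, every policy satisfies $\sum_kE[P_k^+]<\infty$. Consequently $E[\sum_kP_k]=\sum_kE[P_k]$ in $[-\infty,\infty)$.*

*Proof.* Let $\varepsilon=-g_1(x_{new})/2>0$. Then $g_1+\varepsilon<0$ on a neighborhood of $[0,x_{new}]$, and $g_2-\varepsilon<0$ on a neighborhood of $[0,x_{max}]$. By Condition 1.1(d), multiplying $\psi_y$ by a smooth cutoff and a large constant gives functions $h_y\ge0$ with

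$$g_1+\varepsilon\le h_1,\qquad g_2-\varepsilon\le h_2 ,$$

where $h_1=0$ on $[0,x_{new}]$, $h_2=0$ on $[0,x_{max}]$, and $h_y$ is a multiple of $\psi_y$ for large $x$.

Each $A_yh_y-\alpha h_y$ is continuous with compact support, so both are at most $\alpha C$ for some $C>0$. Lemma 2.2 applied to $h_y+C$ gives, for every phase of type $y$,

$$E[e^{-\alpha T}h_y(Z)]\le C\left(E[e^{-\alpha S}]-E[e^{-\alpha T}]\right).$$

Since $\theta_k\le\eta_k$, we have $P_k^+\le e^{-\alpha\theta_k}h_1(U_k)+e^{-\alpha\eta_k}h_2(H_k)$. Summing over the phases gives $\sum_kE[P_k^+]\le C$. Monotone convergence, applied separately to the positive and negative parts, completes the proof. $\square$

## References

[1] L.H.R. Alvarez, Stochastic forest stand value and optimal timber harvesting, *SIAM J. Control Optim.*, **42** (2004).

[2] V.I. Arkin and A.D. Slastnikov, Threshold strategies in optimal stopping problem for diffusion processes and free-boundary problem, arXiv:1306.1080.

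[3] E. Bayraktar and M. Egami, On the one-dimensional optimal switching problem, *Math. Oper. Res.*, **35** (2010).

[4] M. Beibel and H.R. Lerche, A note on optimal stopping of regular diffusions under random discounting, *Theory Probab. Appl.*, **45** (2000).

[5] A.N. Borodin and P. Salminen, *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed., Birkhäuser, Basel (2002).

[6] S. Christensen, On the solution of general impulse control problems using superharmonic functions, *Stochastic Process. Appl.*, **124** (2014).

[7] S. Christensen and A. Irle, A harmonic function technique for the optimal stopping of diffusions, *Stochastics*, **83** (2011).

[8] S. Dayanik and I. Karatzas, On the optimal stopping problem for one-dimensional diffusions, *Stochastic Process. Appl.*, **107** (2003), 173–212.

[9] W. Dinkelbach, On nonlinear fractional programming, *Management Sci.*, **13** (1967), 492–498.

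[10] M. Egami, A direct solution method for stochastic impulse control problems of one-dimensional diffusions, *SIAM J. Control Optim.*, **47** (2008).

[11] K.L. Helmes and R.H. Stockbridge, Thinning and harvesting in stochastic forest models, *J. Econ. Dyn. Control*, **35** (2011), 25–39.

[12] P. Matomäki, Optimal stopping and control near boundaries, arXiv:1308.2478.

[13] S. Sødal, The stochastic rotation problem: A comment, *J. Econ. Dyn. Control*, **26** (2002), 509–515.

[14] Y. Willassen, The stochastic rotation problem: A generalization of Faustmann's formula to stochastic forest growth, *J. Econ. Dyn. Control*, **22** (1998), 573–596.
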